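\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[body={6.5in,8in}]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\W{\mathbf{W}}
\def\I{\mathbf{I}}
\def\F{\mathrm{F}}
\def\op{\mathrm{op}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Matrix Co-completion without a Margin: Polynomial-Time\\ Label Recovery from the Features of a Few Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-label classification with $n$ instances and $l$ labels when almost all labels and almost all features are missing. In matrix co-completion, the labels are generated from a latent matrix $\Z$ that shares low-rank structure with the feature matrix $\X$. The known trace-norm guarantees deteriorate as the entries of $\Z$ grow, that is, as the labels become deterministic. We show that the features of a few instances suffice to remove this dependence from the label complexity. Let $\X$ have rank at most $r$ and let $\Z=\X\W+\Z^\circ$, where the entries of $\X\W$ are bounded by $\gamma$ and $\|\Z^\circ\|_{\mathrm{tr}}\le\alpha\sqrt{nl}$. Each label may have its own unknown nondecreasing $1$-Lipschitz link. Our algorithm recovers the label probabilities to mean absolute error $\epsilon$ from $(n+l)\poly(r,\alpha,1/\epsilon)$ uniformly random labels and the complete feature vectors of $\poly(r,\alpha,1/\epsilon,\log\gamma)$ random instances. The first number does not depend on $\gamma$, and the second does not depend on $n$ or $l$. The running time is polynomial in the dimensions, $r$, $\alpha$, $1/\epsilon$ and $\log\gamma$ jointly. For noiseless linear threshold labels, $\widetilde O(\poly(r)(n+l)/\epsilon)$ labels suffice, which is optimal in $n$, $l$ and $\epsilon$ up to logarithms.
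\end{abstract}

\section{Introduction}
In \emph{multi-label learning}, each of $n$ instances is described by a feature vector and tagged with a subset of $l$ labels. When $l$ is large, only a few labels per instance can be checked, and the features may be costly as well. Goldberg et al.~\cite{goldberg} filled in both by \emph{matrix completion (MC)}, assuming that the concatenation of the feature matrix $\X$ and the label matrix $\Y$ has low rank. Xu et al.~\cite{coco} pointed out that a binary label matrix seldom has low rank. Their \emph{co-completion} model places the low-rank assumption on $[\X;\Z]$, where $\Z$ is a latent matrix and $Y_{ij}=1$ with probability $\sigma(Z_{ij})$ for the sigmoid $\sigma$.

The two models differ most when the entries of $\Z$ are large, since $\sigma$ is nearly affine near zero. This is also where the theory is weakest. If $\Z$ has rank $r$ and entries of size $\gamma$, the trace-norm and max-norm bounds of~\cite{coco,davenport,cai} require on the order of $\gamma^2r(n+l)$ labels or more. Results with faster rates, mixed data types or unknown links also deteriorate with $\gamma$~\cite{klopp,alaya,chenli,ganti}. For noiseless labels, $\gamma$ plays the role of an inverse margin. It can be exponential in $r$ even for $\pm1$ features~\cite{hastad}, and passing to a latent matrix of higher rank need not restore the margin~\cite{hhl}.

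There are three standard ways to avoid $\gamma$, and each has a price. A rank-constrained empirical risk minimizer needs few labels~\cite{srebro,lee}, but no efficient way to compute it is known. Threshold labels can be approximated by a block matrix~\cite{haussler} and completed spectrally~\cite{chatterjee}, but the resulting bound is exponential in $r$. Finally, one can train a classifier for each label from the features. This needs several instances per label on which both the features and that label are observed, so the number of feature vectors must grow with the size of the problem. MC with side information likewise takes features of all instances as input~\cite{maxide,yangma}.

In this paper we show that \emph{a number of feature vectors independent of $n$ and $l$} is enough. We assume that $\X$ has rank at most $r$, that the links are monotone and Lipschitz, and that labels and whole feature vectors are observed uniformly at random. The part of $\Z$ that is linear in $\X$ may have any magnitude $\gamma$. Only the remainder is charged for its normalized trace norm $\alpha$. We reach error $\epsilon$ with $(n+l)\poly(r,\alpha,1/\epsilon)$ labels and $\poly(r,\alpha,1/\epsilon,\log\gamma)$ feature vectors, in time polynomial in these parameters and the dimensions (Theorem~\ref{thm:main}). Neither $r$ nor $\epsilon$ is treated as a constant. To our knowledge this is the first such guarantee, even for noiseless threshold labels. In that case we also obtain a nearly optimal dependence on $\epsilon$ (Theorem~\ref{thm:sign}). If the features have finite precision, we can further train linear classifiers for the labels with small average error (Corollary~\ref{cor:clf}), although most labels are never observed together with a feature vector.

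The features serve a computational purpose. Boosting with rank-one corrections can stall when the entries still in doubt are those where $\Z$ is comparatively tiny. Such a stall is informative: for some label, the instances with a given current prediction lie near a hyperplane. Predictions are available for all instances, so this hyperplane can be found from the few known feature vectors. We then narrow an uncertainty ellipsoid for \emph{every} instance with that prediction, whether or not its features are known. After polynomially many such steps, the ellipsoids provide coordinates in which boosting can continue.

Several ingredients are borrowed. Replacing a margin by rescaling comes from Blum et al.~\cite{bfkv}, Dunagan and Vempala~\cite{dv} and Forster~\cite{forster}; see~\cite{dkt,aps} for recent uses in learning. Those learning algorithms rescale observed points, whereas we keep a separate rescaling for each unobserved point. Our potentials are those of robust scatter estimation~\cite{kent} and are close to operator scaling~\cite{ggow}. The outer loop combines the energy argument of Frieze and Kannan~\cite{fk} with level sets of the predictor, as in multicalibration~\cite{multical}. It uses monotonicity of the link as the Isotron does~\cite{isotron}.

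Section~\ref{sec:alg} describes the model and the algorithm, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Algorithm}\label{sec:alg}
We first define the problem, then the objectives for labels and features, and then the procedure that decreases them.

\subsection{Formulation}
Let $\X\in\R^{n\times d}$ have rows $x_i$ and let $\W\in\R^{d\times l}$ have columns $w_j$. We write $\av[\cdot]$ for the average over $(i,j)\in[n]\times[l]$. Operations inside $\av$ are entrywise. We make three assumptions.
\begin{itemize}
\item[(A1)] $\X$ has rank at most $r$, and $\Z=\X\W+\Z^\circ$ with $\max_{ij}|\langle x_i,w_j\rangle|\le\gamma$ and $\|\Z^\circ\|_{\mathrm{tr}}\le\alpha\sqrt{nl}$. Here $r,\alpha\ge1$ and $\gamma\ge2$.
\item[(A2)] The labels $Y_{ij}\in\{0,1\}$ are independent with means $P_{ij}=g_j(Z_{ij})$, where each $g_j:\R\to[0,1]$ is nondecreasing and $1$-Lipschitz.
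\item[(A3)] The set $\Omega$ of observed labels contains each $(i,j)$ independently with probability $m/(nl)$. The vector $x_i$ is \emph{revealed} for $s$ independent uniform indices $i$. These indices, $\Omega$ and $\Y$ are mutually independent.
\end{itemize}
The learner knows $r,\alpha,\gamma,m$ and an accuracy $\epsilon\in(0,1/4]$, but not the links. No incoherence, conditioning or distributional assumption is made. The label model analyzed in~\cite{coco} is the case $\W=0$, $g_j=\sigma$. We speak of \emph{threshold labels} if $\Z^\circ=0$, $\Y$ is deterministic, and $(2Y_{ij}-1)(Z_{ij}-t_j)\ge1$ for some unknown numbers $t_j$. Running time counts arithmetic operations, comparisons, square roots and uniform random draws.

We use the parameters
\begin{equation}\label{eq:par}
\rho=r+1,\quad \delta=\frac{\epsilon}{128},\quad \theta=\frac{\epsilon\delta}{16},\quad \kappa=\frac{\epsilon}{64\rho},\quad \eta=\frac{\theta\kappa^2}{16},\quad s_0=\Big\lceil\frac{100r}{\eta}\Big\rceil,\quad \tau=\frac{\delta}{\gamma\sqrt{rs_0}}.
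\end{equation}

The first $s_0$ revealed instances fix the coordinates. Stack their features in a matrix $\X_0$ and write $\X_0=OB$, where $O$ has orthonormal columns and $B$ has full row rank. Call instance $i$ \emph{regular} if $x_i=B^\top\bar x_i$ for some $\bar x_i$ with $\|\bar x_i\|\le1$. Otherwise put $\bar x_i=0$. Let $\bar w_j=Bw_j$, and pad these vectors with zeros so that they lie in $\R^r$. Then $\|\bar w_j\|=\|\X_0w_j\|\le\gamma\sqrt{s_0}$, and $\langle\bar x_i,\bar w_j\rangle=\langle x_i,w_j\rangle$ for regular $i$. We work with the perturbed vector
\[
\xi_i=(1,\bar x_i+\zeta)\in\R^\rho,\qquad \zeta\text{ uniform on }[-\tau,\tau]^r .
\]
By the choice of $\tau$, we have $\|\zeta\|\le1$ and $|\langle\zeta,\bar w_j\rangle|\le\delta$. The learner can sample $\xi_i$ only for revealed $i$.

\subsection{Learning Objective}
For the labels, we keep an estimate $Q\in[0,1]^{n\times l}$ and aim to decrease $\av[(P-Q)^2]$. The estimate divides each column into at most $2/\delta$ \emph{groups}, according to the value of $\lfloor Q_{ij}/\delta\rfloor$. A group is \emph{kept} if it has at least $\theta n$ entries. For a kept group $k$, let $\mu_k$ be the uniform distribution on its instances, so that
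\begin{equation}\label{eq:dens}
n\mu_k(i)\le1/\theta\quad\text{for all }i .
\end{equation}
Let $\pi$ be the distribution on kept groups proportional to their sizes. We write $\E$ for expectation over $\zeta$ and a uniform $i$, and $\E_k$ for expectation over $\zeta$ and $i\sim\mu_k$.

For the features, we keep an invertible matrix $G_i\in\R^{\rho\times\rho}$ for every instance. The image of the unit ball under $G_i$ is our guess of where $\xi_i$ lies. We also keep an invertible $N_k\in\R^{\rho\times\rho}$ for every kept group. Define
\[
a_i=\frac1{\sqrt{1+\|G_i^{-1}\xi_i\|^2}},\quad \phi_i=a_iG_i^{-1}\xi_i,\qquad
b_{ik}=\frac1{\sqrt{1+\|G_i^\top N_k\|_\F^2}},\quad T_{ik}=b_{ik}G_i^\top N_k .
\]
Thus $a_i^2+\|\phi_i\|^2=b_{ik}^2+\|T_{ik}\|_\F^2=1$. The objectives for the $G_i$ and for $N_k$ are
\[
\Phi=\E\big[-\log a_i+\kappa\log|\det G_i|\big],\qquad
\Psi_k=\E_k[-\log b_{ik}]-\kappa\log|\det N_k| .
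\]
Up to constants, $\Phi$ is the negative log-likelihood of the missing features under multivariate $t$ distributions, one for each instance.

Labels and features are linked by an identity. Any $z\in\R^\rho$ can be written as $z=\lambda N_k\psi$ with $\lambda\ge0$ and $\|\psi\|=1$, and then
\begin{equation}\label{eq:key}
a_ib_{ik}\langle\xi_i,z\rangle=\lambda\,\phi_i^\top T_{ik}\psi .
\end{equation}
Up to positive factors, a linear score is therefore a bilinear form in two unknown bounded vectors, and its coefficient matrix $T_{ik}$ is known for every instance. Accordingly, we define a \emph{correction} to be a matrix of the form
\begin{equation}\label{eq:H}
H_{ij}=\frac1{\rho+1}\,u_i^\top\begin{pmatrix}T_{ik}&0\\0&b_{ik}\end{pmatrix}v_k,\qquad u_i,v_k\in\{\pm1\}^{\rho+1},
\end{equation}
where $k$ is the group of $(i,j)$. We set $H_{ij}=0$ outside the kept groups. Always $|H_{ij}|\le1$.

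\subsection{Optimization}
Algorithm~\ref{alg:loc} updates the ellipsoids. It uses the matrices
\[
\Sigma_k=\E_k[T_{ik}^\top T_{ik}],\qquad C_k=\E_k[T_{ik}^\top\phi_i\phi_i^\top T_{ik}].
\]
The first can be computed exactly. The second depends on missing features. We estimate it by $\widehat C_k$, the average of $n\mu_k(i)\,T_{ik}^\top\phi_i\phi_i^\top T_{ik}$ over a batch of $q$ revealed instances. No observed label of these instances is needed. The test in line~\ref{ln:test} can be carried out by symmetric Gaussian elimination. We set $U=\lfloor32\,\theta^{-1}\kappa^{-3}\log(30\sqrt r/\tau)\rfloor$.

\begin{algorithm}[!t]
\caption{\textsc{Localize}$(\{\mu_k\},\pi)$}\label{alg:loc}
\begin{algorithmic}[1]
\State $G_i\gets\I$ for all $i\in[n]$
\For{$U+1$ passes}
\For{each kept group $k$}
\State $N_k\gets\I$; \textbf{while} $\|\Sigma_k-\kappa\I\|_\F>\kappa/2$ \textbf{do} $N_k\gets N_k\big(\I-\tfrac12(\Sigma_k-\kappa\I)\big)$\label{ln:bal}
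\EndFor
\State Take $q$ unused revealed instances, each with a fresh $\zeta$, and draw $q$ groups from $\pi$
\If{the batch average of $\|\phi_i\|^2$ exceeds $3\kappa\rho$}
\State $\Delta_i\gets-\frac\kappa2\I$ for all $i\in[n]$ \Comment{widen}
\ElsIf{$\psi^\top\widehat C_k\psi<3\kappa^2/16$ for some drawn $k$ and some unit vector $\psi$}\label{ln:test}
\State $\Delta_i\gets\frac{\kappa\theta}4\,n\mu_k(i)\,T_{ik}\psi\psi^\top T_{ik}^\top$ for all $i\in[n]$ \Comment{narrow}
\Else
\State \textbf{break}
\EndIf
\State $G_i\gets G_i(\I+\Delta_i)^{-1}$ for all $i\in[n]$
\EndFor
\State Output all $T_{ik}$ and $b_{ik}$
\end{algorithmic}
\end{algorithm}

To update the labels, we look for a correction with large empirical correlation
\[
\widehat c(H)=\frac1m\sum_{(i,j)\in\Omega}(Y_{ij}-Q_{ij})H_{ij}.
\]
This is a bilinear form in the sign vectors $(u_i)$ and $(v_k)$, so the following result applies.

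\begin{lemma}[Alon and Naor~\cite{an}]\label{lem:an}
There are an absolute constant $c_0\in(0,1]$ and a deterministic polynomial-time algorithm that, given a real matrix $M$, finds sign vectors $u,v$ for which $u^\top Mv$ is at least $c_0$ times its maximum over all sign vectors.
\end{lemma}

Algorithm~\ref{alg:main} alternates the two updates, with
\begin{equation}\label{eq:beta}
\beta=\frac{\delta^4\kappa^2}{2\alpha^2(\rho+1)},\qquad h=\frac{c_0\beta}4,\qquad J=\lceil h^{-2}\rceil .
\end{equation}

\begin{algorithm}[!t]
\caption{Co-completion by localization}\label{alg:main}
\begin{algorithmic}[1]
\State Fix the coordinates from $s_0$ revealed instances, and set $Q_{ij}\gets1/2$
\For{$J$ rounds}
\State Form the groups of $Q$ and run \textsc{Localize}
\State Find a correction $H$ that approximately maximizes $\widehat c(H)$, using Lemma~\ref{lem:an}
\State \textbf{if} $\widehat c(H)<2h$ \textbf{then break}
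\State $Q\gets Q+hH$, with entries clipped to $[0,1]$
\EndFor
\State Output $Q$
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}
The first lemma says that localization ends quickly. When it ends, most instances lie in their ellipsoids, and for most groups the rescaled instances are not concentrated near any hyperplane.

\begin{lemma}\label{lem:loc}
Let $\kappa\le1/(64\rho)$, let the $\mu_k$ be any distributions satisfying~\eqref{eq:dens}, let $\pi$ be any distribution on their indices, and let $\nu\in(0,1)$. There is a batch size $q=\poly(r,1/\theta,1/\kappa,\log(U/\nu))$ such that, with probability at least $1-\nu$, Algorithm~\ref{alg:loc} ends with
\begin{itemize}
\item[(a)] $\E\|\phi_i\|^2\le4\kappa\rho$;
\item[(b)] $\frac\kappa2\I\preceq\Sigma_k\preceq\frac{3\kappa}2\I$ for all $k$;
\item[(c)] $C_k\succeq\frac{\kappa^2}8\I$ for all $k$ outside a set of $\pi$-measure at most $\theta$.
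\end{itemize}
Its running time is always polynomial in $n$, $d$, $r$, $q$, $U$ and the number of groups.
\end{lemma}

The second lemma says that an inaccurate estimate can then be improved by an amount that does not depend on $\gamma$.

\begin{lemma}\label{lem:cor}
Assume (A1) and (A2), and suppose that at most $\eta n$ instances are not regular. Let $Q\in[0,1]^{n\times l}$ satisfy $\av|P-Q|\ge\epsilon$, and suppose that (a)--(c) hold for the groups of $Q$. Then some correction $H$ satisfies $\av[(P-Q)H]\ge\beta$.
\end{lemma}

The two lemmas lead to our main result. Below, $C$ is an absolute constant, and each $\poly$ is a fixed polynomial.

\begin{thm}\label{thm:main}
Assume (A1)--(A3) with
\[
m\ge C\,r^{13}\alpha^8\epsilon^{-25}(n+l),\qquad s\ge\poly(r,\alpha,1/\epsilon,\log\gamma).
\]
Then Algorithm~\ref{alg:main} runs in time $\poly(n,d,l,r,\alpha,1/\epsilon,\log\gamma)$, and with probability at least $0.9$ its output satisfies
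\[
\frac1{nl}\sum_{i,j}|Q_{ij}-P_{ij}|\le\epsilon .
\]
\end{thm}

For threshold labels, a different loss in the outer loop gives a much better dependence on $\epsilon$.

\begin{thm}\label{thm:sign}
Assume (A1) and (A3) with threshold labels, and let
\[
m\ge C\,r^{13}\log^2(r/\epsilon)\,\frac{n+l}{\epsilon},\qquad s\ge\poly(r,1/\epsilon,\log\gamma).
\]
There is an algorithm with running time $\poly(n,d,l,r,1/\epsilon,\log\gamma)$ that, with probability at least $0.9$, recovers all but an $\epsilon$ fraction of the entries of $\Y$.
\end{thm}

When the features have finite precision and $\Z^\circ=0$, we need neither a bound on $\W$ nor continuity of the links.

\begin{cor}\label{cor:bits}
Let $\X$ be an integer matrix of rank at most $r$ whose rows have norm at most $2^L$. Let $P_{ij}=g_j(\langle x_i,w_j\rangle)$ for arbitrary $w_j\in\R^d$ and arbitrary nondecreasing $g_j:\R\to[0,1]$. Then Theorem~\ref{thm:main} applies with $\alpha=1$ and $\gamma=(2^{L+1}\sqrt r)^r$. If all $P_{ij}\in\{0,1\}$, then so does Theorem~\ref{thm:sign}.
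\end{cor}

In the noiseless case, the completed labels also yield classifiers and a completed feature matrix.

\begin{cor}\label{cor:clf}
In the setting of Corollary~\ref{cor:bits}, let all $P_{ij}\in\{0,1\}$, and assume (A3) with $m\ge(n+l)\poly(r,1/\epsilon)$ and $s\ge\poly(r,1/\epsilon,L)$. In time $\poly(n,d,l,r,1/\epsilon,L)$ one can compute linear threshold classifiers $f_1,\dots,f_l:\R^d\to\{0,1\}$ and a matrix $\widehat\X$ of rank at most $r$, with rows $\widehat x_i$, such that with probability at least $0.8$,
\[
\av|f_j(x_i)-Y_{ij}|\le\epsilon\qquad\text{and}\qquad\av|f_j(\widehat x_i)-Y_{ij}|\le\epsilon .
\]
\end{cor}

\paragraph{Remarks}
Theorem~\ref{thm:main} also controls the Kullback--Leibler divergence used in~\cite{coco}. After clipping $Q$ to $[\sqrt\epsilon,1-\sqrt\epsilon]$, the inequality $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$ bounds the average divergence by $8\sqrt\epsilon$. We have not optimized the exponents, and for small $\gamma$ the bounds of~\cite{coco,davenport} are much better. Corollary~\ref{cor:clf} does not assert that $\widehat x_i$ is close to $x_i$ in norm, which the labels need not determine.

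The revealed instances carry almost no supervision. If $n\ge l$ and $m$ is as small as the theorems allow, the expected number of observed labels on them is at most $sm/n$, which is bounded independently of $n$ and $l$. Revealing whole rows differs from the entrywise sampling of $\X$ in~\cite{coco}. Under entrywise sampling, our results apply whenever at least $s$ rows are complete, since independent uniform indices can be simulated from a uniformly random subset.

The factor $(n+l)/\epsilon$ in Theorem~\ref{thm:sign} is necessary already for $r=1$. Suppose that $\epsilon\le1/9$, $\min(n,l)\ge1/\epsilon$ and $s\le n/10$. Let $x_i=1$ on $\lceil8\epsilon n\rceil$ instances and $x_i=0$ elsewhere. Let each label equal its own fair random bit on the former instances and $0$ on the latter. If $m\le l/(100\epsilon)$, each bit is unseen with probability above $0.8$, so every method has expected error above $3\epsilon$. At most a $9\epsilon$ fraction of the entries is in doubt, so this excludes error $\epsilon$ with probability $0.9$. Exchanging the roles of instances and labels gives the same conclusion for $m\le n/(100\epsilon)$.

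\section{Conclusion}\label{sec:con}
We have shown that, for monotone links and uniform sampling, the features of a few random instances allow labels to be completed in polynomial time without paying in labels for the magnitude of the linear part of $\Z$. Predicted labels localize the missing features, and the localized features make the next improvement of the labels computable. We have not proved that features are necessary for polynomial running time. That question remains open here, as do the best exponents and the removal of $\log\gamma$ from the number of feature vectors.

\appendix
\section{Proofs}

\subsection{Most Instances Are Regular}\label{app:reg}
We show that, with probability at least $0.98$, at most $\eta n$ instances are not regular.

Append to $\X_0$ an independent uniform row $x_*$. Let $\Pi$ be the orthogonal projector onto the column space of the resulting matrix, and put $p=\Pi_{**}$. The rows are exchangeable and $\operatorname{tr}\Pi\le r$, so $p>1/2$ has probability at most $2r/(s_0+1)$.

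Suppose that $p\le1/2$. Since $\Pi$ fixes the matrix, $x_*=\sum_{t\ne*}\Pi_{*t}x_t/(1-p)$, where $t$ runs over the rows of $\X_0$. The coefficient vector $c$ has squared norm $(p-p^2)/(1-p)^2\le1$. Hence $x_*=B^\top(O^\top c)$ is regular. The expected fraction of irregular instances is therefore at most $\eta/50$, and Markov's inequality gives the claim.

\subsection{Proof of Lemma~\ref{lem:loc}}
\paragraph{One rescaling step.}
Let $A$ be a matrix with $\rho$ columns and put $\Sigma=A^\top A/(1+\|A\|_\F^2)$. For symmetric $\Delta$ with $\|\Delta\|_\op\le1/2$,
\begin{equation}\label{eq:step}
\frac12\log\frac{1+\|A(\I+\Delta)\|_\F^2}{1+\|A\|_\F^2}-\kappa\log\det(\I+\Delta)\le\langle\Sigma-\kappa\I,\Delta\rangle+\|\Delta\|_\F^2 .
\end{equation}
Indeed, the ratio equals $1+\langle\Sigma,2\Delta+\Delta^2\rangle$ and $\Sigma\preceq\I$, so the first term is at most $\langle\Sigma,\Delta\rangle+\frac12\|\Delta\|_\F^2$. For the second term, use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and $\kappa\le1/2$. Since $\kappa\rho\le1$, we also have
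\begin{equation}\label{eq:log}
\tfrac12\log(1+t^2)\ge\kappa\rho\log t\qquad(t>0).
\end{equation}

\paragraph{The loop in line~\ref{ln:bal}.}
Apply~\eqref{eq:step} with $A=G_i^\top N_k$ and $\Delta=-\frac12(\Sigma_k-\kappa\I)$, and average over $\mu_k$. Each iteration lowers $\Psi_k$ by at least $\frac14\|\Sigma_k-\kappa\I\|_\F^2\ge\kappa^2/16$.

By~\eqref{eq:dens}, every $\Delta_i$ has operator norm at most $1/2$. So whenever the loop runs, the singular values of $G_i$ lie in $[2^{-U},2^U]$. At the start of the loop, $\Psi_k\le U\log2+\frac12\log(1+\rho)$. At all times,~\eqref{eq:log} gives
\[
\Psi_k\ge\kappa\rho\log(2^{-U}\|N_k\|_\op)-\kappa\rho\log\|N_k\|_\op\ge-U\log2 .
\]
The loop thus ends after $O(\kappa^{-2}(U+\log\rho))$ iterations, and (b) then holds. This also bounds the running time.

\paragraph{The range of $\Phi$.}
Initially $\Phi\le\frac12\log6\le1$. For a lower bound, fix $i$, let $t=\|G_i^{-1}\|_\op$, and let $e=(e_0,e')\in\R\times\R^r$ be a top right singular vector of $G_i^{-1}$. Then $\|G_i^{-1}\xi_i\|\ge t|\langle e,\xi_i\rangle|$ and $|\det G_i|\ge t^{-\rho}$. By~\eqref{eq:log},
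\[
-\log a_i+\kappa\log|\det G_i|\ge\kappa\rho\log|\langle e,\xi_i\rangle| .
\]
If $\|e'\|\le1/4$, then $|\langle e,\xi_i\rangle|\ge\sqrt{15}/4-1/2>1/4$. Otherwise some coordinate of $e'$ is at least $1/(4\sqrt r)$ in absolute value. Conditioning on the other coordinates of $\zeta$ then gives $\Pr(|\langle e,\xi_i\rangle|\le y)\le4\sqrt r\,y/\tau$ for all $y>0$. In both cases the mean of $\log|\langle e,\xi_i\rangle|$ over $\zeta$ is at least $-\log(4\sqrt r/\tau)-1$. Hence $\Phi$ can fall by at most $2+\log(4\sqrt r/\tau)\le\log(30\sqrt r/\tau)$ in total.

\paragraph{The tests.}
Fix a pass and condition on the earlier ones. Call the pass \emph{accurate} if two things happen. First, the estimates of $\E\|\phi_i\|^2$ and of all entries of the drawn $C_k$ are within $\kappa^2/(16\rho)$ of their true values. Second, if the groups with $C_k\not\succeq\frac{\kappa^2}8\I$ have $\pi$-measure above $\theta$, then one of them is drawn.

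The estimates are unbiased averages of independent variables bounded by $1/\theta$. By Hoeffding's inequality, the pass is inaccurate with probability at most
\[
2(q\rho^2+1)\exp\Big(-\frac{q\theta^2\kappa^4}{512\rho^2}\Big)+(1-\theta)^q .
\]
For a suitable $q$ of the stated size this is at most $\nu/(U+1)$. Assume from now on that all passes are accurate. Then $\|\widehat C_k-C_k\|_\op\le\kappa^2/16$ for each drawn $k$, and a pass that reaches \textbf{break} satisfies (a) and (c).

\paragraph{Progress.}
By~\eqref{eq:step} with $A=(G_i^{-1}\xi_i)^\top$, an update of the $G_i$ changes $\Phi$ by at most
\[
\E\big[\langle\phi_i\phi_i^\top-\kappa\I,\Delta_i\rangle+\|\Delta_i\|_\F^2\big].
\]
In a widening step $\E\|\phi_i\|^2\ge2\kappa\rho$, so this is at most $-\kappa^2\rho/2+\kappa^2\rho/4=-\kappa^2\rho/4$.

In a narrowing step, put $y=\psi^\top\Sigma_k\psi\ge\kappa/2$. Then $\psi^\top C_k\psi\le\kappa^2/4\le\kappa y/2$. Using~\eqref{eq:dens} and $\|T_{ik}\psi\|\le1$, the change is at most
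\[
\frac{\kappa\theta}4\big(\psi^\top C_k\psi-\kappa y\big)+\Big(\frac{\kappa\theta}4\Big)^2\frac y\theta\le-\frac{\kappa^2\theta y}{16}\le-\frac{\theta\kappa^3}{32}.
\]
Every update thus lowers $\Phi$ by at least $\theta\kappa^3/32$. There are at most $U$ updates, so some pass reaches \textbf{break}. \qed

\subsection{Proof of Lemma~\ref{lem:cor}}
Put $R=P-Q$. Write $\E'_k$ for $\E_k$ with the integrand set to zero on irregular instances. By~\eqref{eq:dens}, these have $\mu_k$-measure at most $\eta/\theta=\kappa^2/16$. So if $C_k\succeq\frac{\kappa^2}8\I$, then every unit vector $\psi$ satisfies
\begin{equation}\label{eq:spread}
\E'_k|\phi_i^\top T_{ik}\psi|\ge\E'_k(\phi_i^\top T_{ik}\psi)^2\ge\kappa^2/16 .
\end{equation}
A bilinear form on a product of cubes attains its maximum at a vertex. It therefore suffices to find $u_i,v_k\in[-1,1]^{\rho+1}$ for which~\eqref{eq:H} gives $(\rho+1)\av[RH]\ge\delta^4\kappa^2/(2\alpha^2)$.

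\paragraph{Active groups.}
The \emph{mass} of a set of groups is the fraction of all entries that it contains. Call a triple $(i,j,\zeta)$ in a kept group $k$ \emph{good} if $i$ is regular, $a_i^2\ge1/2$ and $b_{ik}^2\ge1/2$. Call a group \emph{usable} if it is kept, $C_k\succeq\frac{\kappa^2}8\I$, and $\E_k|Z^\circ_{ij}|\le8\alpha/\epsilon$.

Groups that are not kept have mass at most $2\theta/\delta=\epsilon/8$. Kept groups violating the condition on $C_k$ have mass at most $\theta$. Since $\av|\Z^\circ|\le\|\Z^\circ\|_\F/\sqrt{nl}\le\alpha$, groups violating the last condition have mass at most $\epsilon/8$. By (a), (b) and Markov's inequality, a random triple lies in a kept group but is not good with probability at most $\eta+8\kappa\rho+3\kappa\rho$.

These four bounds sum to at most $27\epsilon/64+2\theta\le\epsilon/2$. So good triples in usable groups contribute at least $\epsilon/2$ to $\av|R|$. Call a usable group \emph{active} if
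\[
\E_k\big[|R_{ij}|\mathbf 1_{\rm good}\big]\ge\epsilon/4=32\delta .
\]
The other usable groups contribute at most $\epsilon/4$, and $|R_{ij}|\le1$. Hence the active groups have mass at least $32\delta$.

\paragraph{A score aligned with the residual.}
Fix an active group $k$ in column $j$, on which $\lfloor Q_{ij}/\delta\rfloor=\iota$. Outside a bounded interval containing all $Z_{ij}$, redefine $g_j$ to continue with slope $1$. It remains nondecreasing and $1$-Lipschitz, and now maps onto $\R$. Choose $t^\pm$ with $g_j(t^\pm)=\iota\delta\pm3\delta$. Then $t^+-t^-\ge6\delta$, so $c_k=2/(t^+-t^-)$ lies in $(0,1/(3\delta)]$. For regular $i$ in the group, define
\[
D=c_k\Big(Z_{ij}+\langle\zeta,\bar w_j\rangle-\frac{t^++t^-}2\Big).
\]
Since $|\langle\zeta,\bar w_j\rangle|\le\delta$ and $|Q_{ij}-\iota\delta|\le\delta$, we have
\[
D\ge1\Rightarrow R_{ij}\ge\delta,\qquad D\le-1\Rightarrow R_{ij}\le-\delta,\qquad |D|<1\Rightarrow|R_{ij}|\le5\delta .
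\]
Put $\widetilde D=a_ib_{ik}D$. We claim that
\begin{equation}\label{eq:point}
R_{ij}\widetilde D\ge\frac\delta2|\widetilde D|+\frac14|R_{ij}|\mathbf 1_{\rm good}-7\delta .
\end{equation}
If $|D|\ge1$, the left side equals $|R_{ij}||\widetilde D|$, where $|R_{ij}|\ge\delta$ and $|\widetilde D|\ge\frac12\mathbf 1_{\rm good}$. Averaging the two resulting bounds gives the claim. If $|D|<1$, the left side is at least $-5\delta$, and the right side is at most $(\frac12+\frac54-7)\delta<-5\delta$.

Now $D=\langle\xi_i,z_k\rangle+c_kZ^\circ_{ij}$ for a vector $z_k\in\R^\rho$ that depends only on the group. Write $z_k=\lambda N_k\psi_k$ with $\lambda\ge0$ and $\|\psi_k\|=1$. By~\eqref{eq:key},
\[
\widetilde D=\lambda F+F^\circ,\qquad F=\phi_i^\top T_{ik}\psi_k,\qquad F^\circ=a_ib_{ik}c_kZ^\circ_{ij}.
\]
Applying $\E'_k$ to~\eqref{eq:point} and using that $k$ is active, we obtain
\begin{equation}\label{eq:avg}
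\lambda\,\E'_k[R_{ij}F]+\E'_k[R_{ij}F^\circ]\ge\frac\delta2\,\E'_k|\widetilde D|+\delta .
\end{equation}
Say that $k$ has type I if $\E'_k[R_{ij}F^\circ]<\delta/2$, and type II otherwise. One of the two types has mass at least $16\delta$.

\paragraph{Type I has mass at least $16\delta$.}
For a group of type I,~\eqref{eq:avg} gives $\lambda\E'_k[R_{ij}F]\ge\frac\delta2(1+\E'_k|\widetilde D|)$. In particular $\lambda>0$. Since the group is usable, $\E'_k|F^\circ|\le8\alpha c_k/\epsilon\le\alpha/\delta^2$. By~\eqref{eq:spread},
\[
\frac{\lambda\kappa^2}{16}\le\lambda\E'_k|F|\le\E'_k|\widetilde D|+\frac\alpha{\delta^2}\le\frac\alpha{\delta^2}\big(1+\E'_k|\widetilde D|\big).
\]
The unknown scale $\lambda$ cancels between the two bounds, leaving $\E'_k[R_{ij}F]\ge\delta^3\kappa^2/(32\alpha)$.

Take $u_i=(\E_\zeta\phi_i,0)$ for regular $i$ and $v_k=(\psi_k,0)$ for groups of type I. Set all other $u_i$ and $v_k$ to zero. Then $(\rho+1)\av[RH]\ge\delta^4\kappa^2/(2\alpha)$, which suffices because $\alpha\ge1$.

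\paragraph{Type II has mass at least $16\delta$.}
Let $M_{ij}=R_{ij}\,(\E_\zeta a_i)\,b_{ik}\,(3\delta c_k)$ if $i$ is regular and the group $k$ of $(i,j)$ has type II. Let $M_{ij}=0$ otherwise. Then $|M_{ij}|\le1$ and $\av[M\Z^\circ]\ge16\delta\cdot3\delta\cdot\delta/2=24\delta^3$. Duality of the trace and operator norms gives $\|M\|_\op/\sqrt{nl}\ge24\delta^3/\alpha$.

Let $\chi$ be the maximum of $\av[M_{ij}u'_iv'_j]$ over scalars $u'_i,v'_j\in[-1,1]$. View $M$ as an integral kernel on $[n]\times[l]$ with uniform probability measures. Over the complex numbers, its $L^1\to L^\infty$ norm is at most $1$ and its $L^\infty\to L^1$ norm is at most $2\chi$. The Riesz--Thorin theorem gives $\|M\|_\op^2/(nl)\le2\chi$, so $\chi\ge\delta^6/\alpha^2$.

With maximizers $u',v'$, take $u_i=(0,u'_i\E_\zeta a_i)$ for regular $i$ and $v_k=(0,3\delta c_kv'_j)$ for groups of type II. Set all others to zero. Then $(\rho+1)\av[RH]=\chi$, which suffices because $\kappa\le\delta$. \qed

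\subsection{Proof of Theorem~\ref{thm:main}}
Choose $q$ by Lemma~\ref{lem:loc} with $\nu=1/(25J)$. Assign in advance to every pass of every round its own revealed instances and random numbers. Call these, together with $\X_0$, the \emph{auxiliary data}. They are independent of $(\Omega,\Y)$ and use $s_0+J(U+1)q=\poly(r,\alpha,1/\epsilon,\log\gamma)$ revealed instances. The running time follows from Lemmas~\ref{lem:an} and~\ref{lem:loc}.

We use three events. The first is that at most $\eta n$ instances are irregular. It fails with probability at most $0.02$, by Appendix~\ref{app:reg}. The second is that every call of \textsc{Localize} ends with (a)--(c). Conditioning on $(\Omega,\Y)$, on $\X_0$ and on the earlier rounds shows that it fails with probability at most $J\nu=0.04$.

The third event allows the same labels to be used in all rounds. Condition on the auxiliary data. The estimate $Q$ and the set of corrections in a round are then determined by the sign vectors chosen in the earlier rounds. Each round offers at most $2^{n'}$ choices, where $n'=(\rho+1)(n+2l/\delta)$. So all pairs $(Q,H)$ that can arise belong to a family of size at most $2^{n'J+1}$ that does not depend on $(\Omega,\Y)$. For each pair, $m\widehat c(H)$ is a sum of independent terms bounded by $1$, with total variance at most $m$. By Bernstein's inequality,
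\begin{equation}\label{eq:unif}
\big|\widehat c(H)-\av[(P-Q)H]\big|\le h/2
\end{equation}
fails with probability at most $2\exp(-h^2m/16)$. Hence~\eqref{eq:unif} holds for the whole family with probability at least $0.96$, once $m$ is a large constant times $n'J/h^2$. As $h$ is of order $\epsilon^6/(\alpha^2r^3)$, this follows from the hypothesis on $m$.

Assume that all three events occur. If $\av|P-Q|\ge\epsilon$ in some round, then Lemmas~\ref{lem:an} and~\ref{lem:cor} and~\eqref{eq:unif} show that the chosen correction has $\widehat c(H)\ge c_0(\beta-h/2)>2h$. So the algorithm reaches \textbf{break} only when $\av|P-Q|<\epsilon$.

In a round that does not reach \textbf{break}, $\av[(P-Q)H]\ge3h/2$. The update then lowers $\av[(P-Q)^2]$ by at least $3h^2-h^2=2h^2$, and clipping cannot raise it. This quantity starts at $1/4$ or less, so \textbf{break} is reached within $J$ rounds. \qed

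\subsection{Proof of Theorem~\ref{thm:sign}}
\paragraph{The algorithm.}
In~\eqref{eq:par}, take $\kappa=1/(64\rho)$ and define $\eta,s_0,\tau$ from this value. Replace~\eqref{eq:beta} by
\[
\beta=\frac{\kappa^2}{96(\rho+1)},\qquad h=\frac{c_0\beta}4,\qquad\Lambda=\log\frac4{h^2\epsilon},\qquad J=\lceil4h^{-2}\Lambda(1+\Lambda)\rceil+1 .
\]
Let $S_{ij}=2Y_{ij}-1$. We keep a score matrix $A\in[-\Lambda,\Lambda]^{n\times l}$, initially zero, and define
\[
V_{ij}=\min(1,e^{-S_{ij}A_{ij}}),\qquad K_{ij}=e^{-|A_{ij}|}\le V_{ij}.
\]
The $V_{ij}$ are the weights of MadaBoost~\cite{mada}, and the learner knows them on $\Omega$. The $K_{ij}$ are known everywhere.

The groups are now whole columns. Let $K_j=\frac1n\sum_iK_{ij}$, and keep column $j$ if $K_j\ge\theta$. Put $\mu_j(i)=K_{ij}/(nK_j)$, which satisfies~\eqref{eq:dens}, and let $\pi(j)$ be proportional to $K_j$ on the kept columns. Redefine $\widehat c(H)=\frac1m\sum_\Omega S_{ij}V_{ij}H_{ij}$.

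In each of at most $J$ rounds, run \textsc{Localize} and compute a correction by Lemma~\ref{lem:an}. If no column is kept, the correction is zero. Let $H$ be this correction or the matrix $-\sign(A)$, whichever has the larger $\widehat c$. Stop if $\widehat c(H)<2h\epsilon$. Otherwise replace $A$ by $A+hH$, clipped to $[-\Lambda,\Lambda]$. At the end, predict the label $1$ exactly where $A_{ij}>0$. Every wrong prediction has $V_{ij}=1$, so the error is at most $\av V$.

\paragraph{A good direction exists.}
Suppose that $\av V\ge\epsilon$, that (a)--(c) hold, and that at most $\eta n$ instances are irregular. We show that $\av[SVH]\ge\beta\av V$ for some correction $H$ or for $H=-\sign(A)$.

For $H=-\sign(A)$ we have $S_{ij}V_{ij}H_{ij}\ge V_{ij}-2K_{ij}$, because $V_{ij}=K_{ij}$ whenever $S_{ij}A_{ij}\ge0$. This settles the case $\av K\le\av V/3$.

Now let $\av K>\av V/3\ge\epsilon/3$. Columns that are not kept contribute at most $\theta\le\av K/4$ to $\av K$. Kept columns with $C_j\not\succeq\frac{\kappa^2}8\I$ contribute at most $\theta\av K\le\av K/4$. The remaining columns thus contribute at least $\av V/6$. For each of them, write $(-t_j,\bar w_j)=\lambda N_j\psi_j$ as in~\eqref{eq:key}. For regular $i$,
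\[
S_{ij}\langle\xi_i,(-t_j,\bar w_j)\rangle\ge1-\delta>0,
\]
so $\phi_i^\top T_{ij}\psi_j$ has sign $S_{ij}$. Take $u_i=(\E_\zeta\phi_i,0)$ for regular $i$ and $v_j=(\psi_j,0)$ for the remaining columns, with all others zero. Using $V\ge K$ and~\eqref{eq:spread},
\[
(\rho+1)\av[SVH]\ge\frac1l\sum_{j\text{ remaining}}K_j\,\E'_j|\phi_i^\top T_{ij}\psi_j|\ge\frac{\kappa^2}{16}\cdot\frac{\av V}6 .
\]
Passing to a vertex of the cube gives the required correction.

\paragraph{Estimation.}
Put $\bar V=\max(\av V,\epsilon)$. For a fixed pair $(A,H)$, the sum $m\widehat c(H)$ has variance at most $m\bar V$. By Bernstein's inequality,
\[
\big|\widehat c(H)-\av[SVH]\big|\le h\bar V/2
\]
fails with probability at most $2\exp(-h^2\epsilon m/16)$. We take a union bound as in the previous proof, now with $n'=(\rho+1)(n+l)+1$. It requires $m$ to be a large constant times $n'J/(h^2\epsilon)$. As $h$ is of order $r^{-3}$, this follows from the hypothesis. The other two events, the number of revealed instances and the running time are handled as before.

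Assume that all three events occur. If $\av V\ge\epsilon$, then the chosen $H$ has $\widehat c(H)\ge c_0(\beta-h/2)\bar V>2h\bar V$. So the algorithm stops only when $\av V<\epsilon$. Whether or not $\av V\ge\epsilon$, every update therefore has $\widehat c(H)\ge2h\bar V$, and hence $\av[SVH]\ge3h\bar V/2$.

\paragraph{Termination.}
Let $\ell(t)=e^{-t}$ for $t\ge0$ and $\ell(t)=1-t$ for $t<0$. Put $\mathcal L=\av[\ell(SA)]>0$, and note that $V_{ij}=-\ell'(S_{ij}A_{ij})$. We have $\ell''\le|\ell'|$ almost everywhere, and $|\ell'|$ changes by a factor of at most $2$ over an interval of length $1/2$. Hence
\[
\ell(t+y)\le\ell(t)+\ell'(t)y+|\ell'(t)|y^2\qquad(|y|\le1/2).
\]
Adding $hH$ therefore lowers $\mathcal L$ by at least $h^2\bar V/2$. Clipping raises it by at most $e^{-\Lambda}=h^2\epsilon/4$. The net decrease is at least $h^2\bar V/4\ge e^{-\Lambda}$.

Since $\mathcal L\le(1+\Lambda)\av V$, each update also multiplies $\mathcal L$ by at most $1-h^2/(4(1+\Lambda))$. Initially $\mathcal L=1$. After $J-1$ updates we would have $\mathcal L\le e^{-\Lambda}$, and no further update would be possible. So the stopping rule is met within $J$ rounds. \qed

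\subsection{Proof of Corollary~\ref{cor:bits}}
Fix $j$. Consider the inequalities $\langle x_i-x_{i'},w\rangle\ge2$, one for each pair with $P_{ij}>P_{i'j}$. A large multiple of $w_j$ satisfies them. If there are no such pairs, take $w=0$.

Otherwise, a minimal face of this polyhedron has the form $\{w:Mw=2\cdot\mathbf 1\}$, where $M$ consists of at most $r$ linearly independent differences $x_i-x_{i'}$. Since $M$ is an integer matrix, $\det(MM^\top)\ge1$. Also $\|M\|_\op\le2^{L+1}\sqrt r$, so the least singular value of $M$ is at least $(2^{L+1}\sqrt r)^{1-r}$. The point $w$ of least norm on the face thus has $\|w\|\le2\sqrt r\,(2^{L+1}\sqrt r)^{r-1}$, which gives $|\langle x_i,w\rangle|\le\gamma$ for all $i$.

Replace $w_j$ by $w$. Replace $g_j$ by the piecewise linear interpolant of the points $(\langle x_i,w\rangle,P_{ij})$, extended by constants. It is well defined, nondecreasing and $1$-Lipschitz, and $P$ is unchanged. If the column is binary, its two classes are separated by a gap of length at least $2$, so a suitable threshold $t_j$ exists. \qed

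\subsection{Proof of Corollary~\ref{cor:clf}}
We use the following consequence of~\cite{behw}. There is $t(\epsilon)=O(r\epsilon^{-1}\log(1/\epsilon))$ such that, for a target in a class of VC dimension at most $r+1$, any rule that returns a member of the class consistent with $t(\epsilon)$ independent examples has expected error at most $\epsilon$.

Let $t'=t(\epsilon/100)$, $\epsilon_1=\epsilon/(100t')$ and $\epsilon_2=\epsilon_1/t(\epsilon_1)$. With probability at least $0.9$, Corollary~\ref{cor:bits} and Theorem~\ref{thm:sign} give a matrix $\widehat\Y$ with error at most $\epsilon_2$. Condition on such a matrix.

Take $t(\epsilon_1)$ unused revealed instances, and let $\mathcal V$ be the span of their features. For each $j$, use linear programming to find an affine threshold classifier $f_j$, with weight vector in $\mathcal V$, that agrees with column $j$ of $\widehat\Y$ on these instances. Put $f_j=0$ if there is none. On average over $j$, one of these training labels is wrong with probability at most $t(\epsilon_1)\epsilon_2=\epsilon_1$. If none is wrong, the projection of $w_j$ onto $\mathcal V$ gives a feasible classifier. The VC bound then shows that
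\[
e_1=\av|f_j(x_i)-Y_{ij}|
\]
has expectation at most $2\epsilon_1$.

Next draw $t'$ independent uniform columns. For each $i$, use linear programming to find $\widehat x_i\in\mathcal V$ with $f_j(\widehat x_i)=\widehat Y_{ij}$ on these columns. Put $\widehat x_i=0$ if there is none. On average over $i$, the probability that $\widehat Y_{ij}\ne f_j(x_i)$ on one of these columns is at most $t'(\epsilon_2+2\epsilon_1)\le3\epsilon/100$. If this does not happen, the projection of $x_i$ onto $\mathcal V$ is feasible. The functions $j\mapsto f_j(x)$ with $x\in\mathcal V$ form a class of VC dimension at most $r+1$. Hence
\[
e_2=\av|f_j(\widehat x_i)-f_j(x_i)|
\]
has expectation at most $4\epsilon/100$.

By Markov's inequality, $e_1+e_2\le\epsilon$ with conditional probability at least $0.94$, and both claimed bounds then hold. The linear programs have rational data of polynomial size, and $\dim\mathcal V\le r$. \qed

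\end{document}
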